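# A short proof of the characterization of Pareto-optimal hyperplanes in biobjective margin maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrizosa and Martin-Barragan showed that, when the margins of two classes are maximized simultaneously, the Pareto-optimal hyperplanes are exactly the separating translates of the support vector machine hyperplane. We prove this by comparing each separating hyperplane with one explicitly chosen translate. The comparison identifies the weakly efficient and the Pareto-optimal solutions at once, with no max–min scalarization, no parametric family of programs and no optimality conditions. Both the hard margin and the soft margin theorems are obtained in full.

*Keywords:* Support vector machines; Biobjective programming; Pareto optimality; Weak efficiency; Classification

## 1. Introduction

A support vector machine (SVM) [5,10] separates two groups of points by the hyperplane of largest margin. If errors in the two groups have different costs, it is natural to give each group its own margin. Carrizosa and Martin-Barragan [3] studied the resulting biobjective problem. They proved that its weakly efficient and Pareto-optimal solutions coincide, and are obtained by moving the intercept of the SVM solution [3, Theorem 5, Corollary 6 and Theorem 7].

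Their proof has four stages. Weak efficiency is first expressed through a family of max–min problems. These are then transformed into quadratic programs, which are solved through their Karush–Kuhn–Tucker (KKT) conditions. A last argument passes from weak efficiency to Pareto optimality. The third stage can be shortened using the work of Li and Shawe-Taylor [9], who reduced the SVM with uneven margins to the ordinary one by an affine change of variables; see also [8]. This gives the simplest earlier route known to us, but it leaves the other three stages in place. An extension to ordinal regression appears in [4], whose proofs we have not examined.

In this note all four stages are replaced by two inequalities. We apply the change of variables of [9] to an arbitrary separating hyperplane, rather than to an optimization problem. Unless the hyperplane is already a translate of the SVM hyperplane, this produces a translate that improves both margins. The same computation shows that the separating translates maximize the sum of the two margins, which is the classical description of the SVM as the widest separating strip [1,5]. These ingredients are known. Our contribution is the observation that they give the whole theorem directly.

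Section 2 fixes the notation. The main proof is in Section 3, and Section 4 deduces the soft margin theorem from it. Two small examples and some closing comments follow.

## 2. The problem

Let $I$ be a finite training sample, in which object $u$ has predictor vector $x^u\in\mathbb R^p$ and class $y^u\in\{-1,1\}$. Throughout, $c$ ranges over $\{-1,1\}$, and both sets $I_c=\{u\in I:y^u=c\}$ are assumed nonempty. We write $\|\cdot\|$ for the Euclidean norm.

**Definition 1.** For $(\omega,\beta)\in\mathbb R^p\times\mathbb R$, let
$$m_c(\omega,\beta)=\min_{u\in I_c}\,y^u(\omega^\top x^u+\beta).$$
If $\omega\ne0$, the *margin of class* $c$ is $\rho^c(\omega,\beta)=m_c(\omega,\beta)/\|\omega\|$. The sample is *linearly separable* if some $(\omega,\beta)$ makes both $m_1$ and $m_{-1}$ positive.

The biobjective problem of [3] is
$$\max\ \{\rho^1(\omega,\beta),\,\rho^{-1}(\omega,\beta)\}\qquad\text{s.t.}\quad m_c(\omega,\beta)>0,\quad c=\pm1. \tag{1}$$
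Its constraints force $\omega\neq0$, because $m_c(0,\beta)=c\beta$.

**Definition 2.** A feasible solution is *weakly efficient* if no feasible solution is strictly better in both objectives. It is *Pareto-optimal* if no feasible solution is at least as good in both objectives and strictly better in one.

By Definition 1, shifting the intercept and rescaling act as follows:
$$m_c\bigl(\mu\omega,\mu(\beta+t)\bigr)=\mu\bigl(m_c(\omega,\beta)+ct\bigr),\qquad \mu>0,\ t\in\mathbb R. \tag{2}$$

## 3. The linearly separable case

Suppose that $I$ is linearly separable. The hard margin SVM is
$$\min\ \|\omega\|^2\qquad\text{s.t.}\quad m_c(\omega,\beta)\ge1,\quad c=\pm1. \tag{3}$$
The statement of the theorem presupposes the following classical fact [2,10]. We include a proof so that the argument depends on no outside result.

**Lemma 3.** *Problem (3) has exactly one optimal solution $(\omega_1,\beta_1)$.*

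**Proof.** The feasible set is a closed polyhedron on which $\omega\ne0$. It contains a large multiple of any separating pair. For $u\in I_1$ and $v\in I_{-1}$, feasibility gives $1-\omega^\top x^u\le\beta\le-1-\omega^\top x^v$. Hence the feasible sublevel sets of the objective are compact, and the minimum is attained.

By strict convexity of $\|\cdot\|^2$, all optimal solutions have the same $\omega$. Suppose that $(\omega,\beta-\delta)$ and $(\omega,\beta+\delta)$ are both optimal, with $\delta>0$. Then (2) gives $m_c(\omega,\beta)\ge1+\delta$ for both $c$. So $(\omega,\beta)/(1+\delta)$ is feasible and has a smaller objective value, a contradiction. □

**Theorem 4** ([3, Theorem 5 and Corollary 6]). *The set of weakly efficient solutions of (1) and the set of Pareto-optimal solutions of (1) are both equal to*
$$W=\bigl\{\bigl(\mu\omega_1,\mu(\beta_1+t)\bigr):\ \mu>0,\ |t|<1\bigr\}.$$

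**Proof.** Since $m_c(\omega_1,\beta_1)\ge1$, identity (2) shows that every point of $W$ is feasible for (1), with
$$\rho^c\bigl(\mu\omega_1,\mu(\beta_1+t)\bigr)\ \ge\ \frac{1+ct}{\|\omega_1\|},\qquad c=\pm1. \tag{4}$$

Now let $(\omega,\beta)$ be any feasible solution of (1), and let $\mu$ be the mean of the two positive numbers $m_c(\omega,\beta)$. Then $m_c(\omega,\beta)=\mu(1+ct)$ for both $c$, for some $t\in(-1,1)$. Define $(w,b)$ by $(\omega,\beta)=(\mu w,\mu(b+t))$. By (2), $m_c(w,b)=1$ for both $c$. Thus $(w,b)$ is feasible for (3), and
$$\rho^c(\omega,\beta)=\frac{1+ct}{\|w\|}\ \le\ \frac{1+ct}{\|\omega_1\|},\qquad c=\pm1. \tag{5}$$

*Every weakly efficient solution lies in $W$.* If $(\omega,\beta)\notin W$, then $(w,b)\ne(\omega_1,\beta_1)$, so $\|w\|>\|\omega_1\|$ and the inequality in (5) is strict for both $c$. By (4), the feasible solution $(\omega_1,\beta_1+t)$ is then strictly better in both objectives.

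*Every point of $W$ is Pareto-optimal.* Adding (5) over $c$ gives $\rho^1+\rho^{-1}\le2/\|\omega_1\|$ at every feasible solution. Adding (4) over $c$ shows that every point of $W$ attains this bound. At such a point, neither margin can increase unless the other decreases.

Since Pareto-optimal solutions are weakly efficient, the three sets coincide. □

**Remark 5.** The Euclidean norm was needed only for the uniqueness in Lemma 3. If any other norm is used in both (1) and (3), the proof of Theorem 4 still applies, with $(\omega_1,\beta_1)$ ranging over all optimal solutions of (3) in the definition of $W$. Indeed, (4) holds for each of them, and $(\omega,\beta)\notin W$ still implies that $(w,b)$ is not optimal.

## 4. The nonseparable case

We now drop the separability assumption. Fix $C_1,C_{-1}>0$, and for a vector of perturbations $\xi\in\mathbb R^{|I|}$ put
$$\|(\omega,\xi)\|^*=\Bigl(\|\omega\|^2+\sum_{u\in I}C_{y^u}(\xi^u)^2\Bigr)^{1/2},\qquad
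\rho^c(\omega,\beta,\xi)=\min_{u\in I_c}\frac{y^u(\omega^\top x^u+\beta)+\xi^u}{\|(\omega,\xi)\|^*}.$$
The soft versions of (1) and (3) considered in [3] are
$$\max\ \{\rho^1(\omega,\beta,\xi),\,\rho^{-1}(\omega,\beta,\xi)\}\qquad\text{s.t.}\quad y^u(\omega^\top x^u+\beta)+\xi^u>0,\quad u\in I, \tag{6}$$
and
$$\min\ \bigl(\|(\omega,\xi)\|^*\bigr)^2\qquad\text{s.t.}\quad y^u(\omega^\top x^u+\beta)+\xi^u\ge1,\quad u\in I. \tag{7}$$
They reduce to the separable case by the standard device of giving each object a coordinate of its own, e.g., [6,7].

**Theorem 6** ([3, Theorem 7]). *Problem (7) has exactly one optimal solution $(\omega_1,\beta_1,\xi_1)$. The sets of weakly efficient and of Pareto-optimal solutions of (6) are both equal to*
$$W^*=\bigl\{\bigl(\mu\omega_1,\mu(\beta_1+t),\mu\xi_1\bigr):\ \mu>0,\ |t|<1\bigr\}.$$

**Proof.** Let $(e^u)_{u\in I}$ be the standard basis of $\mathbb R^{|I|}$, and set
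$$\tilde x^u=\Bigl(x^u,\ \frac{y^u}{\sqrt{C_{y^u}}}\,e^u\Bigr),\qquad
\tilde\omega=\Bigl(\omega,\ \bigl(\sqrt{C_{y^u}}\,\xi^u\bigr)_{u\in I}\Bigr).$$
The map $(\omega,\xi)\mapsto\tilde\omega$ is a linear bijection of $\mathbb R^{p+|I|}$, and
$$\|\tilde\omega\|=\|(\omega,\xi)\|^*,\qquad y^u(\tilde\omega^\top\tilde x^u+\beta)=y^u(\omega^\top x^u+\beta)+\xi^u.$$
Hence (6) and (7) are Problems (1) and (3) for the sample $(\tilde x^u,y^u)_{u\in I}$. This sample is linearly separable: take $\omega=0$, $\beta=0$ and $\xi^u=1$ for all $u$. Lemma 3 and Theorem 4 give the result. □

## 5. Illustrative examples

To see the comparison of Section 3 at work, place one object of class $1$ at $(1,0)$ and one of class $-1$ at $(-1,0)$. Then $\omega_1=(1,0)$ and $\beta_1=0$. The hyperplane with $\omega=(4,3)$ and $\beta=2$ has $m_1=6$ and $m_{-1}=2$, so its margins are $(6/5,\,2/5)$. The proof gives $\mu=4$, $t=1/2$, $w=(1,3/4)$ and $b=0$. The translate $(\omega_1,1/2)$ has margins $(3/2,\,1/2)$, so both margins have grown by the factor $\|w\|/\|\omega_1\|=5/4$.

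For a nonseparable sample on the real line, place class $1$ at $\{0,1\}$ and class $-1$ at $\{-1,0\}$, with $C_1=C_{-1}=1$. Symmetry and uniqueness give $\beta_1=0$. Problem (7) then reduces to minimizing $\omega^2+2\max\{0,1-\omega\}^2+2$, whence $\omega_1=2/3$. By Theorem 6, the Pareto-optimal rules are those that assign class $1$ to the right of a threshold in $(-3/2,\,3/2)$.

## 6. Conclusion

The characterization of Carrizosa and Martin-Barragan follows from inequalities (4) and (5). Read class by class, they show that every separating hyperplane outside $W$ is strictly dominated. Added over the two classes, they show that no hyperplane in $W$ is dominated. The only property of the SVM solution that is used is that it is the unique minimizer of (3), and the soft margin theorem is the same statement in a larger space.
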